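\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Cm}{C_{\max}}

\begin{document}

\title{Simple Approximation Schemes for the Maximum Lateness on a Single Machine
with Release Times and a Deadline or One Non-Availability Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-preemptive single-machine scheduling with nonnegative release and
delivery times, where the latest delivery (the maximum lateness) is to be
minimized. Kacem and Kellerer gave polynomial time approximation schemes for four
versions of this problem: with a common deadline, with the makespan as a second
criterion, with one machine non-availability interval, and with one operator
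non-availability interval. We derive all four results from one list scheduling
rule and one step that moves a single job. The proof is short and self-contained.
The running time is $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}\,n\log n$ for
$0<\varepsilon\le1$, so the exponent of $n$ no longer depends on the accuracy.
\end{abstract}

\section{Introduction}

A set $J$ of $n$ jobs is to be processed without preemption on one machine. Job
$j$ has a release time (head) $r_j$, a processing time $p_j$ and a delivery time
(tail) $q_j$. All data are nonnegative rationals. A \emph{schedule} is a sequence
of the jobs together with starting times $s_j\ge r_j$, such that no job starts
before its predecessor completes. We write $C_j=s_j+p_j$, $\Cm=\max_j C_j$ and
$\Lm=\max_j(C_j+q_j)$. Minimizing $\Lm$ with no further constraint is problem
$\Pi_0$. Following Kacem and Kellerer~\cite{KK}, we treat four extensions, in
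which $d$ and $T_1<T_2$ are part of the input.

\begin{itemize}
\item Scenario 1 ($\Pi_1$): minimize $\Lm$ subject to $\Cm\le d$.
\item Scenario 2 ($\Pi_2$): find the Pareto frontier of the criteria $\Lm$ and
$\Cm$.
\item Scenario 3 ($\Pi_3$): minimize $\Lm$ when the machine is down during
$]T_1,T_2[$, so that every job must have $C_j\le T_1$ or $s_j\ge T_2$.
\item Scenario 4 ($\Pi_4$): minimize $\Lm$ when the operator is absent during
$]T_1,T_2[$, so that no $s_j$ and no $C_j$ may lie in this interval. A job may
run through the whole interval.
\end{itemize}
An empty interval imposes no constraint, and this case is covered by $\Pi_1$ with
$d=\infty$.

A \emph{$(1+\varepsilon)$-approximation} is a feasible schedule whose maximum
lateness is at most $1+\varepsilon$ times the optimum $\Lm^*$. A \emph{polynomial
time approximation scheme} (PTAS) computes one in polynomial time for each fixed
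$\varepsilon>0$. For $\Pi_2$ we use the strong form of the guarantee
in~\cite{KK}: each Pareto optimal schedule must be matched by an output schedule
within a factor $1+\varepsilon$ in $\Lm$ and with no loss in $\Cm$.

Problem $\Pi_0$ is strongly NP-hard~\cite{LRB}. Its basic heuristic is Schrage's
rule, which always starts an available job of greatest tail.
Potts~\cite{Potts} and Carlier~\cite{Carlier} analysed this rule through the
\emph{interference job}, a less urgent job that starts just before a block of
urgent ones is released. Approximation schemes for $\Pi_0$ are due to Hall and
Shmoys~\cite{HS} and to Mastrolilli~\cite{Mas}; see also the book by Lenstra and
Shmoys~\cite{LS} and the enumerative approach of Vakhania~\cite{Vak}. Operator
non-availability was studied by Brauner et al.~\cite{Bra}. Without release times,
$\Pi_3$ and $\Pi_4$ have fully polynomial schemes~\cite{KKS}.

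The closest work is~\cite{KK}, which gives a PTAS for each of
$\Pi_1,\dots,\Pi_4$. For $\Pi_1$ and $\Pi_2$ it runs Schrage's rule on
$n^{O(1/\varepsilon)}$ choices of heads and tails for the large jobs. For $\Pi_3$
it adds a second size threshold, enumerates the sets of jobs that may precede
$T_1$, solves both sides separately, and bounds the loss by an interval shifting
argument. For $\Pi_4$ it also discretizes the starting time of the job that runs
through the interval. We know of no simpler treatment of the four problems.

Our proof guesses the order in which an optimal schedule finishes
$O(1/\varepsilon)$ groups of jobs. This order serves as a priority list, and it
determines the modified heads, so they need not be guessed. List scheduling then
finishes every group almost on time (Lemma~\ref{lem:list}), which settles $\Pi_1$
and $\Pi_2$. Moving one small job ensures that a chosen large job is not late at
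all (Lemma~\ref{lem:repair}). This settles $\Pi_3$ and $\Pi_4$, where the chosen
job is the one that covers $]T_1,T_2[$.

Several ingredients are borrowed. Modifying the large jobs so that only small
ones can interfere is the strategy of~\cite{HS} and~\cite{KK}, and classes of
nearly equal tails also appear in~\cite{KK}. Enforcing precedence by raising
heads is standard~\cite{LLR}. The proof of Lemma~\ref{lem:list} is the classical
interference argument, and postponing an interference job is the step used by
Potts~\cite{Potts}. Guessing the job that covers the operator's absence comes
from~\cite{KKS,KK}. Our contribution is the choice of lists and heads, and the
observation that one postponement then meets a hard deadline exactly. The proofs
below use no result from these papers.

Section~2 analyses the list scheduling rule. Sections~3 to~6 treat the four
scenarios in turn, and Section~7 contains closing remarks.

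\section{The List Scheduling Algorithm}

Let $0<\varepsilon\le1$, $P=\sum_j p_j$ and $Q=\max_j q_j$. Put
\[
m=\lceil 4/\varepsilon\rceil,\qquad \delta=P/m,\qquad \eta=Q/m .
\]
Every schedule $\sigma$ has $\Lm(\sigma)\ge\max\{P,Q\}$, and hence
\begin{equation}\label{eq:error}
3\delta+\eta\le\varepsilon\,\Lm(\sigma).
\end{equation}

Call job $j$ \emph{large} if $p_j>\delta$, and \emph{small} otherwise. There are
at most $m-1$ large jobs. We partition the jobs into \emph{groups}. Each large job
is a group by itself. The small jobs are divided into at most $m$ groups, so that
the tails within a group differ by at most $\eta$.

In Section~5 we add one \emph{dummy job}. It is ignored in $P$, $Q$ and $\Lm$, and
it is declared large whatever its length. The present section applies with or
without it. In either case there are at most $2m$ groups.

A \emph{list} is a total order $\prec$ of the jobs, obtained by ordering the
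groups and keeping index order inside each group. There are at most $(2m)!$ lists.
A list defines the \emph{raised heads}
\[
\hat r_j=
\begin{cases}
\max\{r_i: i\preceq j\} & \text{if $j$ is large},\\
r_j & \text{if $j$ is small}.
\end{cases}
\]
For a nonempty set $K$ of jobs, let $\hat r(K)=\min_{j\in K}\hat r_j$ and
$p(K)=\sum_{j\in K}p_j$.

The \emph{list schedule} of a set $A$ of jobs is built by repeating the following
step. Let $U$ be the set of unscheduled jobs of $A$. Let $t$ be the larger of
$\hat r(U)$ and the completion time of the previous job (zero in the first step).
At time $t$, start the $\prec$-first job $j\in U$ with $\hat r_j\le t$. The raised
heads are always those computed from the full list. With a heap, the construction
takes $O(n\log n)$ time.

Every list schedule has the following property:
\begin{equation}\label{eq:overtake}
\text{if $i\prec b$ and $b$ is sequenced before $i$, then $s_b<\hat r_i$ and $b$
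is small.}
\end{equation}
Indeed, $s_b<\hat r_i$ because $i$ was passed over at time $s_b$. If $b$ were
large, the definition of the raised heads would give
$\hat r_i\le\hat r_b\le s_b$.

Now let $\sigma^*$ be any schedule, with times $s_j^*$ and $C_j^*$. We say that a
list \emph{fits} $\sigma^*$ if it orders the groups as their last jobs are
sequenced in $\sigma^*$. Such a list always exists. Let $D_j$ be the completion
time in $\sigma^*$ of the last job in the group of $j$. Thus $D_j=C_j^*$ for large
$j$, and a fitting list satisfies
\begin{equation}\label{eq:D}
C_i^*\le D_i\le D_j\qquad\text{whenever } i\preceq j .
\end{equation}
Moreover, \emph{$\sigma^*$ respects the raised heads of a fitting list}. For if
$j$ is large and $i\prec j$, then $\sigma^*$ sequences $i$ before $j$, so that
$s_j^*\ge r_i$. Finally, the tails in a group differ by at most $\eta$, so every
job $j$ other than the dummy satisfies
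\begin{equation}\label{eq:tail}
D_j+q_j\le\Lm(\sigma^*)+\eta .
\end{equation}

\begin{lemma}\label{lem:list}
Fix a list and a nonempty set $A$ of jobs, and let $C_j$ denote the completion
times in the list schedule of $A$.
\begin{enumerate}
\item[(a)] This schedule has minimum makespan among all schedules of $A$ that
respect the raised heads.
\item[(b)] If the list fits $\sigma^*$, then $C_j\le D_j+\delta$ for all
$j\in A$. If in addition no job $b\succ j$ is sequenced before $j$, then
$C_j\le D_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a job a \emph{leader} if it is started at time $t=\hat r(U)$. The first job
is a leader, and every non-leader starts when its predecessor completes. We use
the obvious fact that a schedule respecting the raised heads cannot finish a set
$K$ before time $\hat r(K)+p(K)$.

(a) Let $K$ consist of the last leader and all later jobs. The makespan equals
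$\hat r(K)+p(K)$, so it is minimum.

(b) Walk backwards through the sequence, starting at $j$. Stop at the first job
$a$ that is a leader or has an immediate predecessor $b\succ j$. Let $K$ consist
of the jobs from $a$ to $j$. They run without idle time, and all of them are
$\preceq j$. By~\eqref{eq:D}, $\sigma^*$ finishes them by time $D_j$. Therefore
\[
C_j=s_a+p(K)\qquad\text{and}\qquad \hat r(K)+p(K)\le D_j .
\]
If $a$ is a leader, then $s_a\le\hat r(K)$, and so $C_j\le D_j$. Otherwise $a$
starts when a job $b\succ j$ completes. By~\eqref{eq:overtake}, $b$ is small and
$s_b<\hat r(K)$. Then $s_a\le\hat r(K)+\delta$, and so $C_j\le D_j+\delta$.
\end{proof}

In the theorems below, running times count arithmetic operations and comparisons.

\section{PTAS for the first scenario: $1|r_j,\Cm\le d|\Lm$}

\noindent\textbf{Algorithm A1.} For every list, compute the list schedule of $J$.
Among the schedules with $\Cm\le d$, return one of least $\Lm$. If there is none,
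report infeasibility.

\begin{theorem}\label{thm:1}
Algorithm A1 returns a $(1+\varepsilon)$-approximation for every feasible
instance of $\Pi_1$, and it detects infeasibility otherwise. It runs in time
$m^{O(m)}n\log n$.
\end{theorem}

\begin{proof}
Let $\sigma^*$ be any schedule, and let $\sigma$ be the list schedule of $J$ for a
list that fits $\sigma^*$. Since $\sigma^*$ respects the raised heads,
Lemma~\ref{lem:list} together with \eqref{eq:tail} and~\eqref{eq:error} gives
\begin{equation}\label{eq:both}
\Cm(\sigma)\le\Cm(\sigma^*),\qquad
\Lm(\sigma)\le\Lm(\sigma^*)+\delta+\eta\le(1+\varepsilon)\Lm(\sigma^*).
\end{equation}
If the instance is feasible, take $\sigma^*$ optimal. If it is not, no list
schedule meets the deadline. Each of the at most $(2m)!$ lists takes $O(n\log n)$
time.
\end{proof}

\section{PTAS for the second scenario: $1|r_j|\Lm,\Cm$}

\noindent\textbf{Algorithm A2.} For every list, compute the list schedule of $J$.
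Discard each schedule that is dominated in $(\Lm,\Cm)$ by another of these, and
return the rest.

\begin{theorem}\label{thm:2}
Algorithm A2 returns, in time $m^{O(m)}n\log n$, a set of at most $(2m)!$
schedules with the following property. For every schedule $\sigma^*$, the set
contains a schedule $\sigma$ with $\Cm(\sigma)\le\Cm(\sigma^*)$ and
$\Lm(\sigma)\le(1+\varepsilon)\Lm(\sigma^*)$.
\end{theorem}

\begin{proof}
We proved~\eqref{eq:both} for an arbitrary $\sigma^*$, and it remains true when
$\sigma$ is replaced by a schedule that dominates it. The discarding step compares
only $m^{O(m)}$ pairs.
\end{proof}

\section{PTAS for the third scenario: $1,h_1|r_j|\Lm$}

We represent the non-availability interval by a job. List scheduling may finish
this job up to $\delta$ too late, so we first show how to remove that delay.

\subsection{Keeping one large job on time}

Fix a list and a large job $z$. The \emph{$z$-schedule} of the list is obtained
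from the list schedule of all jobs, whose times we denote by $s_j$ and $C_j$. If
no job $b\succ z$ is sequenced before $z$, change nothing. Otherwise let $b$ be
the last such job, and write the sequence as
\[
(E,\;b,\;K,\;R),\qquad\text{where the block $K$ ends with $z$.}
\]
Replace it by $(E,\,K,\,b,\,R)$, timed as follows:
\begin{itemize}
\item the jobs of $E$ keep their starting times;
\item the jobs of $K$ are processed according to the list schedule of $K$ alone;
\item job $b$ starts as soon as $K$ is finished;
\item each job of $R$ is delayed by $p_b$.
\end{itemize}

\begin{lemma}\label{lem:repair}
The $z$-schedule is a valid schedule and can be computed in $O(n\log n)$ time. If
the list fits $\sigma^*$, then the $z$-schedule completes $z$ no later than
$\sigma^*$ does, and its maximum lateness is at most
$\Lm(\sigma^*)+2\delta+\eta$.
\end{lemma}

\begin{proof}
At most two list schedules are computed, which gives the time bound. If nothing
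is changed, the other claims follow from Lemma~\ref{lem:list}(b), the equality
$D_z=C_z^*$, and~\eqref{eq:tail}. So assume that $b$ exists, and let $C_j'$ be the
new completion times.

By the choice of $b$, every $i\in K$ satisfies $i\preceq z\prec b$.
By~\eqref{eq:overtake}, $b$ is small and $s_b<\hat r(K)$. Hence the list schedule
of $K$ begins after $E$ is finished, and $b$ is moved to a later time. Since $z$
is large, \eqref{eq:overtake} also shows that $z$ is last in the list schedule of
$K$, whose makespan is therefore $C_z'$. The old schedule finished $K$ at time
$C_z$, so Lemma~\ref{lem:list}(a) gives $C_z'\le C_z$. Thus $b$ completes by time
$C_z+p_b$, and no job of $R$ now starts before that time. The schedule is valid.

Suppose that the list fits $\sigma^*$. Then $\sigma^*$ respects the raised heads,
and by~\eqref{eq:D} it finishes $K$ by time $D_z=C_z^*$.
Lemma~\ref{lem:list}(a) now gives $C_z'\le C_z^*$. Consequently
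\[
C_b'=C_z'+p_b\le D_z+\delta\le D_b+\delta .
\]
By Lemma~\ref{lem:list}(b), applied to $K$ and to the set of all jobs, we have
$C_j'\le D_j+\delta$ for $j\in E\cup K$ and $C_j'\le D_j+\delta+p_b$ for $j\in R$.
Hence $C_j'\le D_j+2\delta$ for every job, and~\eqref{eq:tail} bounds the maximum
lateness.
\end{proof}

\subsection{The scheme for $\Pi_3$ and its proof}

\noindent\textbf{Algorithm A3.}
\begin{enumerate}
\item Add a dummy job $z$ with $r_z=T_1$ and $p_z=T_2-T_1$.
\item For every list, compute the $z$-schedule and delete $z$ from it.
\item Return the best of these schedules that is feasible for $\Pi_3$.
\end{enumerate}

\begin{theorem}\label{thm:3}
For every instance of $\Pi_3$, Algorithm A3 returns a feasible schedule with
$\Lm\le\Lm^*+2\delta+\eta\le(1+\varepsilon)\Lm^*$ in time $m^{O(m)}n\log n$.
\end{theorem}

\begin{proof}
Take an optimal schedule and insert $z$ in $[T_1,T_2]$. Call the result
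$\sigma^*$, and consider the $z$-schedule of a list that fits $\sigma^*$. There
$z$ starts no earlier than $r_z=T_1$ and, by Lemma~\ref{lem:repair}, completes no
later than $T_2$. So it occupies exactly $[T_1,T_2]$, and deleting it leaves a
feasible schedule. The bounds on $\Lm$ follow from Lemma~\ref{lem:repair}
and~\eqref{eq:error}. At most $(2m)!$ lists are tried.
\end{proof}

\section{PTAS for the fourth scenario: $1,ONA|r_j|\Lm$}

Job $j$ is \emph{straddling} if $s_j\le T_1$ and $C_j\ge T_2$. A schedule is
feasible for $\Pi_4$ if and only if it is feasible for $\Pi_3$ or has a straddling
job. The next algorithm covers both possibilities.

\medskip
\noindent\textbf{Algorithm A4.}
\begin{enumerate}
\item Run Algorithm A3 on the same data.
\item For each large job $z\in J$, take the original instance (with no dummy job)
and replace $r_z$ by $\max\{r_z,T_2-p_z\}$. Compute the $z$-schedule of every
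list.
\item Return the best schedule from Steps 1 and 2 that is feasible for $\Pi_4$.
\end{enumerate}

\begin{theorem}\label{thm:4}
For every instance of $\Pi_4$, Algorithm A4 returns a
$(1+\varepsilon)$-approximation in time $m^{O(m)}n\log n$.
\end{theorem}

\begin{proof}
Let $\sigma^*$ be optimal. By~\eqref{eq:error}, it is enough to find a feasible
candidate with $\Lm\le\Lm^*+3\delta+\eta$.

\emph{Case 1: no large job is straddling in $\sigma^*$.} If a small job $j$ is
straddling, delay it and all later jobs by $T_2-s_j^*\le p_j\le\delta$. Otherwise
keep $\sigma^*$. Either way we obtain a schedule that is feasible for $\Pi_3$ and
has $\Lm\le\Lm^*+\delta$. By Theorem~\ref{thm:3}, Step~1 yields the required
candidate.

\emph{Case 2: a large job $z$ is straddling in $\sigma^*$.} Then $\sigma^*$
respects the head given to $z$ in Step~2. Consider the $z$-schedule of a list that
fits $\sigma^*$. The new head forces $z$ to complete no earlier than $T_2$. By
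Lemma~\ref{lem:repair}, $z$ starts no later than $s_z^*\le T_1$. Hence $z$ is
straddling and the schedule is feasible. The same lemma gives
$\Lm\le\Lm^*+2\delta+\eta$.

Step~2 tries fewer than $m$ jobs $z$, with at most $(2m)!$ lists for each.
\end{proof}

\section{Conclusions}

Theorems \ref{thm:1}, \ref{thm:2}, \ref{thm:3} and~\ref{thm:4} give the four
approximation schemes of~\cite{KK} with the same guarantees. Deadlines and
non-availability intervals are respected exactly, and the makespan guarantee in
the bicriteria problem involves no error. With $m=\lceil4/\varepsilon\rceil$, each
scheme runs in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}\,n\log n$.

Since $\Pi_0$ is strongly NP-hard, a polynomial dependence on $1/\varepsilon$ is
impossible unless $\mathrm{P}=\mathrm{NP}$. We have not determined whether the
factor $\log(2/\varepsilon)$ in the exponent can be removed.

\end{document}
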